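# Sharp Limits of Inference via Partial Gini Covariance in High-dimensional Linear Models with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial Gini covariance test of Zhang, Yang, Wu and Wang (2024) has the local power of the classical Wilcoxon test when the number $s$ of nonzero nuisance coefficients is somewhat smaller than $n^{1/2}$. This paper determines how far that result extends. We consider well-conditioned Gaussian designs with $p/n\to\infty$, a tested covariate independent of the others, and errors with finite Fisher information but possibly no moments. We obtain the exact worst-case local power, and show that the classical power can be retained if and only if $s\log(p/n)=o(n)$. Our lower bound covers every tuning rule based on the response and the nuisance covariates that is invariant to the sign of the response. Once $s\log(p/n)\ge 3n/(2\pi)$, either the null limit of the statistic is wrong or its worst-case local power is at most the level. The constant is sharp for independent covariates. For errors with finite variance, we also find the sharp analogue of the Hodges–Lehmann efficiency bound, comparing tests at equal sample size. It starts at $0.864$, tends to zero at the threshold, and is determined by finitely supported distributions.

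## 1 Introduction

Rank tests are a standard protection against heavy-tailed errors in regression. With few covariates, the null limit of the Wilcoxon test is free of the error distribution, and its efficiency relative to least squares is never below $108/125=0.864$ (Hodges and Lehmann, 1956). Zhang et al. (2024) bring this test to high dimensions. They remove the nuisance covariates with the rank Lasso of Wang et al. (2020), and correlate the ranks of the residuals with the covariate of interest. They show that the resulting *partial Gini covariance* test keeps the classical null limit and local power if $s\log p\,\{\log(n\vee p)\}^{1/2}=o(n^{1/2})$.

Their simulations lie well outside this range. With $n=200$, $s=10$ and $p\in\{500,2000\}$, the quantity $s\log p$ is about $n/3$. It is therefore natural to ask where the test really stops working, and whether a different tuning parameter would help.

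Consider $n$ independent observations from the model
$$
Y=\beta X+z^\top\theta+\varepsilon,\qquad \theta\in\Theta_s=\{\theta\in\mathbb R^p:\|\theta\|_0\le s\},\tag{1}
$$
and the hypothesis $H_0:\beta=0$. We assume that the design is Gaussian and well conditioned, that $X$ is independent of $z$, that $p/n\to\infty$, and that $\varepsilon$ has finite Fisher information. In this setting we make three contributions.

First, we find the exact local power of the test, without sample splitting, for tuning parameters above an explicit level. The recommended tuning is included. Under it, the conclusion of Zhang et al. (2024) holds precisely when $s\log p=o(n)$. When $s\log p$ is proportional to $n$, every error distribution loses a fixed fraction of its efficacy. We bound that fraction from below with the best linear constant.

Second, we prove a lower bound for all sign-invariant tuning rules based on the responses and nuisance covariates, including cross-validation. A small penalty ties a positive fraction of the residuals, which destroys the null limit. Any larger penalty leaves part of the signal in the residuals. For $s\log(p/n)\ge 3n/(2\pi)$, no such rule gives both the correct null limit and nontrivial worst-case local power. For independent covariates this threshold is sharp. These are limits of the partial Gini procedure, not of all possible tests.

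Third, we revisit the comparison with the partial Pearson and partial quantile covariance tests. For every error distribution with mean zero and finite variance, there is a range of sparsity in which the Pearson test detects root-$n$ alternatives uniformly and the Gini test does not. Below that range we characterize the smallest possible relative efficiency, and give it in closed form on more than half of the interval.

Other recent inference theory for rank regression in growing dimension also requires the sparsity or the dimension to be below $n^{1/2}$ (Cai et al., 2024; Tu et al., 2026). For least squares with Gaussian designs, efficient inference at nearly linear sparsity is known (Bellec and Zhang, 2022), and so is the threshold $n\approx2s\log p$ for support recovery by the Lasso (Wainwright, 2009).

The closest precedents for our analysis of the fit are van de Geer (2018) and Bellec (2018). For the squared loss, they relate the Lasso to its noiseless version and to a compatibility constant, and Bellec identifies a critical penalty level. The appearance of an extra Gaussian noise is familiar when $p$ is proportional to $n$ (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). In that regime, Wang and Janson (2022) compute the power of tests built on Lasso residuals. We borrow these ideas. The earlier results do not cover the rank Lasso with $p/n\to\infty$, nor the ties among its residuals.

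Section 2 describes the test and its population counterpart. Section 3 gives the exact power and the lower bounds, and Section 4 compares the three tests. All proofs are in the Supplementary Material at the end.

## 2 The Partial Gini Covariance Test

### 2.1 The Statistic and Its Tuning

Collect the observations in $y,x,\boldsymbol\varepsilon\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$. On $\mathbb R^n$ write $\langle a,w\rangle_n=a^\top w/n$ and $\|w\|_n^2=\langle w,w\rangle_n$. The rank Lasso $\hat\theta$ minimizes
$$
L(t)=D(y-Zt)+\lambda\|t\|_1,\qquad D(w)=\frac{\sqrt3}{2n^2}\sum_{i,j}|w_i-w_j|.\tag{2}
$$
If there are several minimizers, we take the one of least Euclidean norm. The tuning parameter of Zhang et al. (2024) equals $2n\lambda/\{\sqrt3(n-1)\}$.

Let $\hat\varepsilon=y-Z\hat\theta$ and $R_i=\#\{j:\hat\varepsilon_j\le\hat\varepsilon_i\}$. Their studentized partial Gini covariance is
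$$
T_n=\frac{(x-Z\hat\gamma)^\top a}{\|x-Z\hat\gamma\|_2},\qquad a_i=\sqrt{12}\,\Big(\frac{R_i}{n}-\frac12\Big).\tag{3}
$$
Here $\hat\gamma$ minimizes $\|x-Z\gamma\|_n^2/2+\lambda_X\|\gamma\|_1$. We take $\lambda_X\ge c_X(2\log p/n)^{1/2}$ with a constant $c_X>1$. The test rejects when $|T_n|\ge z_{\alpha/2}$, the upper $\alpha/2$ normal quantile.

The recommended *pivotal* choice of $\lambda$ is $c_0>1$ times a fixed quantile of $\|Z^\top a^\circ\|_\infty/n$. The vector $a^\circ$ is a random permutation of the numbers $\sqrt3(2k-n-1)/n$, $k=1,\dots,n$.

### 2.2 The Population Rank Lasso

Suppose that $\varepsilon$ has a bounded density $f$ and that $\Sigma=\operatorname{cov}(z)$ is positive definite. Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\Delta=\varepsilon_1-\varepsilon_2$, and let $G$ be an independent standard normal variable. Let $f_v$ be the density of $\varepsilon+v^{1/2}G$. The Wilcoxon efficacy for this density is
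$$
\mathcal I(v)=12\Big(\int f_v^2\Big)^2,\qquad\text{and}\qquad v\,\mathcal I(v)=\frac3\pi\Big\{E\,e^{-\Delta^2/(4v)}\Big\}^2 .\tag{4}
$$
The identity holds because $\int f_v^2$ is the density of $\Delta+(2v)^{1/2}G$ at zero.

By Plancherel's theorem, $\mathcal I$ is continuous and strictly decreasing on $[0,\infty)$. By (4), $v\mathcal I(v)$ increases strictly from $0$ to $3/\pi$. For $0\le\rho<3/\pi$ define $\bar v(\rho)$ and $\mathcal E(\rho)$ by
$$
\bar v\,\mathcal I(\bar v)=\rho,\qquad \mathcal E(\rho)=\mathcal I\{\bar v(\rho)\}.\tag{5}
$$
For $\rho\ge3/\pi$ put $\bar v(\rho)=\infty$ and $\mathcal E(\rho)=0$.

For Gaussian $z$, the centered population version of (2) is
$$
Q(t)=\Gamma(\|\theta-t\|_\Sigma)+\lambda\|t\|_1,\qquad \Gamma(r)=\frac{\sqrt3}{2}E\big(|\Delta+\sqrt2\,rG|-|\Delta|\big).\tag{6}
$$
It is finite without moment conditions, and differentiation gives $\Gamma'(r)=r\,\mathcal I(r^2)^{1/2}$. Thus $Q$ is strictly convex. Let $t^*$ be its minimizer, and let
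$$
v_n(\theta)=\|\theta-t^*\|_\Sigma^2
$$
be the variance of the signal left in the residuals. When $\Sigma=I$, it solves $v=\sum_j\min\{\theta_j^2,\lambda^2/\mathcal I(v)\}$.

The largest value of $v_n$ is governed by the effective sparsity
$$
s_\Sigma=\max_{|S|\le s}\ \max_{\|\delta\|_\Sigma=1}\big(\|\delta_S\|_1-\|\delta_{S^c}\|_1\big)_+^2 .
$$

**Lemma 1.** *The set $\{v_n(\theta):\theta\in\Theta_s\}$ contains $[0,\bar v(s_\Sigma\lambda^2))$ and is contained in its closure.*

## 3 The Limits of the Inference Procedure

### 3.1 The Exact Local Power

The error distribution is fixed, while $p$, $s$, $\Sigma$, $\theta$ and $\lambda$ may depend on $n$. Put
$$
\lambda_0=\{2\log(p/n)/n\}^{1/2}.
$$
We work under the following conditions.

- **(C1)** The density $f$ is absolutely continuous and $\int f'^2/f<\infty$.
- **(C2)** $X\sim N(0,1)$, $z\sim N(0,\Sigma)$ and $\varepsilon$ are independent. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$ for a constant $K$, and $p/n\to\infty$.
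- **(C3)** $\lambda$ is deterministic and $\liminf\lambda/\lambda_0>1$.

Condition (C1) implies that $f$ is bounded. It covers the normal, $t$ and Cauchy distributions.

Condition (C2) is stronger than the sub-Gaussian condition of Zhang et al. (2024), although their efficiency analysis also takes $X$ independent of $z$. This narrows our positive results, but the negative ones apply to their setting all the more. Under (C2) we have $s\le s_\Sigma\le Ks$, and $s_\Sigma=s$ if $\Sigma=I$. The lower bound follows by averaging $\|\delta\|_\Sigma^2$ over sign vectors supported on $S$.

The pivotal choice satisfies $\lambda\sim c_0(2\log p/n)^{1/2}$, and hence (C3); see Section S.4.

**Theorem 1.** *Suppose that (C1)–(C3) hold and $\beta=b/\sqrt n$ with $b$ fixed. Along every sequence $\theta$, sparse or not, with $v_n(\theta)=O(1)$,*
$$
T_n-b\,\mathcal I\{v_n(\theta)\}^{1/2}\ \xrightarrow{d}\ N(0,1).
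$$

Define the worst-case power and the normal power function by
$$
\mathrm{Pow}_n(b)=\inf_{\theta\in\Theta_s}P_{\beta=b/\sqrt n,\,\theta}\big(|T_n|\ge z_{\alpha/2}\big),\qquad \Pi(\mu)=P\big(|G+\mu^{1/2}|\ge z_{\alpha/2}\big).
$$

**Theorem 2.** *Suppose that (C1)–(C3) hold and $s_\Sigma\lambda^2\to\rho\in[0,\infty]$.*

*(i) If $\rho<3/\pi$, then $T_n\xrightarrow{d}N(0,1)$ under $H_0$ along every sequence in $\Theta_s$, and $\mathrm{Pow}_n(b)\to\Pi\{b^2\mathcal E(\rho)\}$.*

*(ii) If $\rho\ge3/\pi$, then $\limsup\mathrm{Pow}_n(b)\le\alpha$ for every $b$.*

*(iii) For all $\rho<3/\pi$ and all densities satisfying (C1),*
$$
\mathcal E(\rho)\le\Big(1-\frac{8\pi^2}{81}\rho\Big)\mathcal E(0).
$$
*The constant $8\pi^2/81\approx0.975$ cannot be increased.*

The number $\mathcal E(0)=12(\int f^2)^2$ is the efficacy found by Zhang et al. (2024). The threshold $3/\pi$ does not depend on the errors. When much of the signal is left unfitted, the residuals are nearly Gaussian, and the slope of the Gini loss saturates at $(3/\pi)^{1/2}$. The slope of the penalty is $\rho^{1/2}$, and beyond the threshold the penalty wins.

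*Remark.* Theorems 1 and 2 remain true if the pivotal quantile is computed conditionally on $Z$. Theorem 1 also extends to correlated $X$ and $z$, provided that $\hat\gamma$ is accurate enough and ties are resolved by the dual solution of (2). The precise conditions are in Section S.4.

### 3.2 Lower Bounds for General Tuning Rules

Theorem 2 suggests reducing $\lambda$. We now show how little this can achieve.

A *tuning rule* is a measurable function $\hat\lambda=\hat\lambda(y,Z)>0$ with $\hat\lambda(-y,Z)=\hat\lambda(y,Z)$. Deterministic choices and cross-validation of the Gini loss are examples. We call the rule *calibrated* if $T_n\xrightarrow{d}N(0,1)$ under $H_0$ along every sequence in $\Theta_s$, both for the errors $\varepsilon$ and for the errors $-\varepsilon$.

**Lemma 2.** *Suppose that (C2) holds, and let the error distribution be arbitrary. Under $H_0$ and along every sequence in $\Theta_s$, a calibrated rule satisfies $\hat\lambda\ge\{1-o_P(1)\}\lambda_0$, and its largest group of tied residuals has size $o_P(n)$.*

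**Theorem 3.** *Suppose that (C1) and (C2) hold and $2s\log(p/n)/n\to\rho_0\in(0,\infty]$. Every calibrated rule satisfies*
$$
\limsup_{n\to\infty}\mathrm{Pow}_n(b)\le\Pi\{b^2\mathcal E(\rho_0)\}\qquad\text{for all }b.
$$
*In particular, the right-hand side is $\alpha$ if $\rho_0\ge3/\pi$.*

The bound is sharp when $\Sigma=I$. For $\rho_0<3/\pi$, Theorem 2 shows that $\lambda=c\lambda_0$ is calibrated when $c>1$ is close to one, and its power approaches the bound as $c\downarrow1$. Applying Theorems 2 and 3 along subsequences gives the exact range of the original result.

**Corollary 1.** *Under (C1) and (C2), consider the statement that $T_n\xrightarrow{d}N\{b\,\mathcal E(0)^{1/2},1\}$ under $\beta=b/\sqrt n$, for every $b$, every sequence in $\Theta_s$, and both signs of the error. It holds for some tuning rule if and only if $s\log(p/n)=o(n)$. It holds for the pivotal choice if and only if $s\log p=o(n)$.*

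Beyond the threshold, the failure is not confined to local alternatives.

**Theorem 4.** *Suppose that (C2) holds with $\Sigma=I$, and let the error distribution be arbitrary. Let $\lambda$ be deterministic, with $\liminf\lambda/\lambda_0\ge1$ and $\liminf s\lambda^2>3/\pi$. For every real sequence $\beta_n$ there are $\theta_n\in\Theta_s$ such that the laws of $(x,y,\hat\theta,\hat\varepsilon)$ under $(\beta_n,\theta_n)$ and $(0,\theta_n)$ have total variation distance tending to zero. If $\lambda$ is calibrated or satisfies (C3), the power at $(\beta_n,\theta_n)$ tends to $\alpha$.*

Thus no other function of $x$ and the rank Lasso residuals can repair the test. The vectors $\theta_n$ in Theorem 4 have diverging norm, whereas the proof of Theorem 3 uses vectors of fixed norm.

## 4 Power near the Sparsity Limit: Comparison with Existing Methods

### 4.1 Comparison with the Partial Pearson Covariance Test

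For a tuning-free comparison, we fit the Pearson test by the square-root Lasso (Belloni et al., 2011). This is the Lasso with penalty level $\lambda\|\hat\varepsilon\|_n$. In (2) and (3) it corresponds to $D(w)=\|w\|_n$ and $a=\hat\varepsilon/\|\hat\varepsilon\|_n$. Both score vectors have $\|a\|_n\approx1$, so the same $\lambda$ is appropriate for both tests.

**Proposition 1.** *Suppose that (C1)–(C3) hold, $E\varepsilon=0$, $\operatorname{var}(\varepsilon)=\sigma^2<\infty$ and $s_\Sigma\lambda^2\to\rho$. Parts (i) and (ii) of Theorem 2 hold for the Pearson test, with threshold $1$ in place of $3/\pi$ and efficacy $\mathcal E_P(\rho)=(1-\rho)/\sigma^2$.*

For $\rho<1$, the ratio of the worst-case efficacies is
$$
\mathrm{ARE}_\rho=\frac{\sigma^2\,\mathcal E(\rho)}{1-\rho}.\tag{7}
$$
It compares the squared effect sizes that the two tests detect with the same $n$. At $\rho=0$ it is the efficiency computed by Zhang et al. (2024). For $3/\pi\le\rho<1$ it is zero, however large it was at $\rho=0$.

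Let $H(\rho)$ be the infimum of $\mathrm{ARE}_\rho$ over the error distributions allowed in Proposition 1.

**Theorem 5.** *Let $0<\rho<3/\pi$ and $q=(\pi\rho/3)^{1/2}$.*

*(i) With $U_1,U_2$ independent copies of a real random variable $U$,*
$$
H(\rho)=\frac{\rho}{1-\rho}\,\min\big\{\operatorname{var}(U):\ E\,e^{-(U_1-U_2)^2/4}=q\big\}.
$$
*The minimizing distribution is unique up to translation and has finite support.*

*(ii) $H(\rho)\ge(0.864-\rho)/(1-\rho)$, and $H(\rho)=0.864-0.136\rho+o(\rho)$ as $\rho\to0$.*

*(iii) If $\rho\ge0.41$, the minimizer has two equally likely values, and*
$$
H(\rho)=\frac{\rho}{1-\rho}\log\frac1{2q-1}.
$$

For example, $H(0.5)=0.805$, $H(0.75)=0.775$ and $H(0.9)=0.541$. The parabolic density that is least favorable at $\rho=0$ is replaced by a discrete distribution at every $\rho>0$. Smoothed versions of that distribution approach the infimum.

The constant $0.864$ does survive as a comparison of sample sizes. Under pivotal tuning $n\rho$ does not depend on $n$, and part (ii) compares $0.864n-n\rho$ for the Gini test with $n-n\rho$ for the Pearson test.

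### 4.2 Comparison with the Partial Quantile Covariance Test

At the median, the partial quantile covariance test uses $D(w)=\min_\eta n^{-1}\sum_i|w_i-\eta|$. Its scores are $a_i=1-2\cdot1\{\hat\varepsilon_i<\hat\eta\}$, where $\hat\eta$ is the fitted intercept.

**Proposition 2.** *Suppose that (C1)–(C3) hold, $f$ is symmetric about zero and unimodal, and $s_\Sigma\lambda^2\to\rho$. Parts (i) and (ii) of Theorem 2 hold for the median test, with threshold $2/\pi$ and with $4f_v(0)^2$ in place of $\mathcal I(v)$ in (5).*

At $\rho=0$ the efficacy is $4f(0)^2>0$. This differs from Section 4.2 of Zhang et al. (2024), which states that the partial quantile covariance has zero slope at $\beta=0$. In their normal example at the median, the covariance is $E\{X\Phi(\beta X)\}=\beta\{2\pi(1+\beta^2)\}^{-1/2}$, whose slope is positive. The weakness of the median test in our setting is its lower sparsity threshold.

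Table 1 evaluates the formulas. For Cauchy errors we use $Ee^{-t^2\varepsilon^2}=e^{t^2}\operatorname{erfc}(t)$ for $t\ge0$. At $\rho=0.5$ the Gini test retains 48% of its classical efficacy under normal errors, but only 16% under Cauchy errors.

**Table 1.** Limiting worst-case efficacies.

| Error | Test | $\rho=0$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | Threshold |
|---|---|---|---|---|---|---|
| $N(0,1)$ | Pearson | 1.000 | 0.750 | 0.500 | 0.250 | $1$ |
| $N(0,1)$ | Gini | 0.955 | 0.705 | 0.455 | 0.205 | $3/\pi$ |
| $N(0,1)$ | Median | 0.637 | 0.387 | 0.137 | 0 | $2/\pi$ |
| Cauchy | Gini | 0.304 | 0.136 | 0.050 | 0.009 | $3/\pi$ |
| Cauchy | Median | 0.405 | 0.115 | 0.012 | 0 | $2/\pi$ |

## Supplementary Material

Condition (C2) is in force throughout. Given $x$, each coordinate of $Z^\top x/n$ is $N(0,\|x\|_n^2/n)$. A union bound gives $P(\hat\gamma=0)\to1$, so we may take $T_n=x^\top a/\|x\|_2$.

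### S.1 Gaussian Comparison

Let $g\sim N(0,I_n)$ and $h\sim N(0,\Sigma)$ be independent. Let $u$ and $a$ range over compact sets, let $\psi$ be continuous, and put
$$
\Psi_1=a^\top Zu+\psi(u,a),\qquad \Psi_2=\|u\|_\Sigma\,g^\top a+\|a\|_2\,h^\top u+\psi(u,a).
$$
Then, for every real $c$,
$$
P\big(\min_u\max_a\Psi_1<c\big)\le2P\big(\min_u\max_a\Psi_2\le c\big),\tag{S1}
$$
$$
P\big(\max_{u,a}\Psi_1>c\big)\le2P\big(\max_{u,a}\Psi_2\ge c\big).\tag{S2}
$$
Inequality (S1) is due to Gordon (1985), in the form given by Thrampoulidis et al. (2015). It needs no convexity, and it also holds with the roles of $u$ and $a$ exchanged. For (S2), apply Slepian's inequality to $\Psi_1+\|u\|_\Sigma\|a\|_2G$ and $\Psi_2$, and condition on $G\ge0$.

In Sections S.1 and S.2 we allow any loss $D(w)=\max_{a\in\mathcal A}\langle a,w\rangle_n$, where $\mathcal A$ is a compact convex subset of $\{\|a\|_n\le1\}$. We write $y=y^0+Z\theta$ with $y^0$ independent of $Z$, and assume that for some function $\Gamma$,
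$$
D(y^0+rg)-D(y^0)\xrightarrow{P}\Gamma(r)\qquad\text{for each } r\ge0.\tag{S3}
$$
The left side is $\|g\|_n$-Lipschitz in $r$. Hence the convergence is uniform on bounded sets, and $\Gamma$ is 1-Lipschitz. The objectives $L$ and $Q$ are built from $D$ and $\Gamma$ as in (2) and (6).

For the Gini loss, $\mathcal A$ is the convex hull of the permutations of $a^\circ$, and $\|a^\circ\|_n^2=1-n^{-2}$. With $y^0=\boldsymbol\varepsilon$, (S3) holds with $\Gamma$ as in (6). This is the law of large numbers for U-statistics, since the kernel is bounded by a multiple of $r|g_i-g_j|$.

**Lemma S1.** *Let $S$ and $\delta$ be deterministic, with $|S|=o(n)$ and $\|\delta\|_\Sigma=O(1)$. Uniformly over $\|u\|_\Sigma\le1$ and $a\in\mathbb R^n$:*

*(a) $D\{y^0+Z(\delta-u)\}-D(y^0+Z\delta)\ge\Gamma(\|\delta-u\|_\Sigma)-\Gamma(\|\delta\|_\Sigma)-\lambda_0\|u_{S^c}\|_1-o_P(1)$;*

*(b) $\|Zu\|_n\le\|u\|_\Sigma+\lambda_0\|u_{S^c}\|_1+o_P(1)$;*

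*(c) $\|Z^\top a\|_\infty/n\ge\{1-o_P(1)\}\lambda_0\|a\|_n$.*

Part (c) is a version of the inradius bound for Gaussian polytopes (Gluskin, 1989).

*Proof.* Put $\tau=n^{1/2}\lambda_0\to\infty$ and $n\zeta^2=\|h_S\|_2^2+\sum_{j\notin S}(|h_j|-\tau)_+^2$. Then
$$
n^{-1/2}|h^\top u|\le\lambda_0\|u_{S^c}\|_1+\zeta\|u\|_2 .\tag{S4}
$$
With $\varphi$ the standard normal density, $E(|G|-\tau)_+^2\le4\varphi(\tau)/\tau^3$. Hence $E\zeta^2\le|S|/n+2/\tau^3\to0$.

(a) Condition on $y^0$ and apply (S1), in the variable $\delta-u$, to
$$
\min_{\|u\|_\Sigma\le1}\big[D\{y^0+Z(\delta-u)\}-D(y^0)-\Gamma(\|\delta-u\|_\Sigma)+\lambda_0\|u_{S^c}\|_1\big].
$$
By (S4) and $\|a\|_2\le n^{1/2}$, the corresponding quantity for $\Psi_2$ is at least
$$
\inf_{r\le\|\delta\|_\Sigma+1}\{D(y^0+rg)-D(y^0)-\Gamma(r)\}-n^{-1/2}|h^\top\delta|-K^{1/2}\zeta=o_P(1).
$$
Also, (S3) gives $D(y^0+Z\delta)-D(y^0)=\Gamma(\|\delta\|_\Sigma)+o_P(1)$. Subtracting proves (a).

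(b) Apply (S2) to $\langle a,Zu\rangle_n-\|u\|_\Sigma-\lambda_0\|u_{S^c}\|_1$ over $\|a\|_n\le1$. By (S4), the maximum for $\Psi_2$ is at most $|\|g\|_n-1|+K^{1/2}\zeta=o_P(1)$.

(c) Fix $c\in(0,1)$ and let $M=\sum_j\min\{(h_j-c\tau)_+,1\}$. Then $EM\ge pP(G>c\tau+1)$, and the Gaussian Poincaré inequality gives $\operatorname{var}(M)\le KpP(G>c\tau)$. Both probabilities are $(p/n)^{-c^2+o(1)}$. Thus $EM/n\to\infty$ and $\operatorname{var}(M)/(EM)^2\to0$. With probability tending to one, at least $n$ coordinates of $h$ therefore exceed $c\tau$.

Now apply (S1) to $\min_{\|a\|_2=1}\max_{\|u\|_1\le1}a^\top Zu$. In $\Psi_2$, let $u$ put weight $1/n$ on $n$ of those coordinates. This gives the lower bound $c\tau-K^{1/2}\|g\|_n$. Since $c<1$ is arbitrary, (c) follows. ∎

### S.2 Approximation of the Penalized Fit

In this section $\lambda$ is deterministic with $\liminf\lambda/\lambda_0\ge1$. Let $t^*$ be any deterministic vector with $\|\theta-t^*\|_\Sigma=O(1)$, and put $W=y-Zt^*$. We use two hypotheses.

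**(G)** There are a deterministic set $S$ with $|S|=o(n)$, numbers $\eta_n\to0$, and a fixed nondecreasing function $\omega\ge0$, positive on $(0,1]$, such that for $\|u\|_\Sigma\le1$,
$$
Q(t^*+u)-Q(t^*)\ge\omega(\|u\|_\Sigma)+(1-\eta_n)\lambda\|u_{S^c}\|_1-\eta_n .
$$

**(T)** There is a random $a^1\in\mathcal A$ with $\|a^1\|_n\le1/2$ and $D(W)-\langle a^1,W\rangle_n=O_P(1)$.

For the Gini loss with $y^0=\boldsymbol\varepsilon$, (T) always holds. Arrange the entries of $a^\circ$ in the order of $W$, keep the $\lfloor n/24\rfloor$ smallest and largest, and replace the others by their average, which is zero. The resulting vector lies in $\mathcal A$ and has $\|a^1\|_n^2\le1/4$. The difference $D(W)-\langle a^1,W\rangle_n$ involves only the central order statistics of $W$, which are uniformly $O_P(1)$.

**Lemma S2.** *Under (G) and (T), $L(\hat\theta)\ge L(t^*)-o_P(1)$. If (C3) also holds, then $\|\hat\varepsilon-W\|_n\xrightarrow{P}0$.*

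*Proof.* Let $u=(\hat\theta-t^*)/\max(1,\|\hat\theta-t^*\|_\Sigma)$. By convexity, $L(t^*+u)\le L(t^*)$. Put
$$
N_1=\lambda(\|t^*+u\|_1-\|t^*\|_1),\qquad N_2=\lambda\|u_{S^c}\|_1 .
$$
Since $\Gamma$ is 1-Lipschitz, (G) gives $N_1\ge(1-\eta_n)N_2-1-\eta_n$. On the other hand, (T) and Lemma S1(b) give
$$
N_1\le D(W)-D(W-Zu)\le D(W)-\langle a^1,W-Zu\rangle_n\le O_P(1)+\frac{\lambda_0}{2\lambda}N_2 .
$$
Hence $N_1$ and $N_2$ are $O_P(1)$. By Lemma S1(a) and (G),
$$
0\ge L(t^*+u)-L(t^*)\ge\omega(\|u\|_\Sigma)+(1-\eta_n-\lambda_0/\lambda)N_2-o_P(1).
$$
The term containing $N_2$ is at least $-o_P(1)$. Therefore $\|u\|_\Sigma\xrightarrow{P}0$, so $u=\hat\theta-t^*$ with probability tending to one, and the first claim follows. Under (C3) the display also gives $N_2\xrightarrow{P}0$, and Lemma S1(b) gives $\|Zu\|_n\xrightarrow{P}0$. ∎

**Lemma S3.** *Suppose that $\Gamma'$ is continuous and strictly increasing, with $\Gamma'(0)=0$. Let $d$ be the gradient of $\delta\mapsto\Gamma(\|\delta\|_\Sigma)$ at $\delta=\theta-t^*$. If $\|d-d'\|_2\to0$ for some $d'\in\lambda\,\partial\|t^*\|_1$, then (G) holds.*

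*Proof.* Put $\eta=\{\log(p/n)\}^{-1/4}$ and $S=\{j:|d'_j|>\eta\lambda\}$. Since $\|d\|_2\le K^{1/2}$, we have $|S|=O(\eta^{-2}\lambda^{-2})=o(n)$. For large $n$, $t^*$ vanishes outside $S$. Arguing coordinate by coordinate,
$$
\lambda(\|t^*+u\|_1-\|t^*\|_1)-d'^\top u\ge(1-\eta)\lambda\|u_{S^c}\|_1 .
$$
The rest of $Q(t^*+u)-Q(t^*)$ is the sum of $(d'-d)^\top u=o(1)$ and
$$
\Gamma(\|\delta-u\|_\Sigma)-\Gamma(\|\delta\|_\Sigma)+d^\top u .
$$
In a plane containing $\Sigma^{1/2}\delta$ and $\Sigma^{1/2}u$, this is a Bregman divergence of the fixed, strictly convex, continuously differentiable function $\Gamma(\|\cdot\|_2)$ on $\mathbb R^2$. Let $\omega(c)$ be its infimum over base points in a fixed ball and increments of length in $[c,1]$. By compactness, $\omega(c)>0$ for $c>0$. ∎

### S.3 From the Fit to the Statistic

We return to the Gini loss. The set $\mathcal A$ consists of the vectors with entries $\sqrt3\,n^{-1}\sum_js_{ij}$, where $s_{ij}=-s_{ji}\in[-1,1]$, because both convex sets have support function $D$. For such a vector $a'$ and any $w$,
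$$
D(w)-\langle a',w\rangle_n=\frac{\sqrt3}{2n^2}\sum_{i,j}|w_i-w_j|\,\big|\operatorname{sgn}(w_i-w_j)-s_{ij}\big| .\tag{S5}
$$

For any $\lambda>0$, optimality of $\hat\theta$ yields a dual solution $\hat a\in\mathcal A$ with $\langle\hat a,\hat\varepsilon\rangle_n=D(\hat\varepsilon)$ and $Z^\top\hat a/n\in\lambda\,\partial\|\hat\theta\|_1$. Consequently, for every $t$,
$$
L(\hat\theta)=\langle\hat a,y\rangle_n\le\langle\hat a,y-Zt\rangle_n+\lambda\|t\|_1 .\tag{S6}
$$

Let $m$ be the largest fraction of residuals that share one value. By (S5), the array representing $\hat a$ equals $\operatorname{sgn}(\hat\varepsilon_i-\hat\varepsilon_j)$ on untied pairs. The scores in (3) are $a_i=\sqrt3\,n^{-1}\sum_j(2\cdot1\{\hat\varepsilon_j\le\hat\varepsilon_i\}-1)$. Therefore
$$
\|a-\hat a\|_\infty\le\sqrt{12}\,m .\tag{S7}
$$

**Lemma S4.** *Let $W$ have i.i.d. entries with distribution function $F_W$ and density bounded by a constant $C$. Put $a_i^*=\sqrt{12}\{F_W(W_i)-1/2\}$.*

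*(a) If $\langle\hat a,W\rangle_n\ge D(W)-o_P(1)$, then $\|\hat a-a^*\|_n\xrightarrow{P}0$.*

*(b) If $\|\hat\varepsilon-W\|_n\xrightarrow{P}0$, then $m\xrightarrow{P}0$.*

*(c) Suppose that (C1) holds and $W=\boldsymbol\varepsilon+Z\delta$, with $\delta$ deterministic and $v=\|\delta\|_\Sigma^2=O(1)$. If $\|a-a^*\|_n\xrightarrow{P}0$ under $\beta=0$, then $T_n-b\,\mathcal I(v)^{1/2}\xrightarrow{d}N(0,1)$ under $\beta=b/\sqrt n$.*

*Proof.* Fix $c>0$. By the Glivenko–Cantelli theorem for the uniform variables $F_W(W_i)$, every interval of length $2c$ contains at most a fraction $2Cc+o_P(1)$ of the $W_i$.

(a) Split the pairs according to whether $|W_i-W_j|\le c$. By (S5),
$$
n^{-2}\sum_{i,j}|\operatorname{sgn}(W_i-W_j)-s_{ij}|\le4Cc+o_P(1).
$$
Since $c$ is arbitrary, the left side is $o_P(1)$. Moreover, $\sqrt3\,n^{-1}\sum_j\operatorname{sgn}(W_i-W_j)=a_i^*+o_P(1)$ uniformly in $i$. All entries are bounded, so (a) follows.

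(b) All but $o_P(n)$ members of a tied group have $W_i$ within $c$ of the tied value. Hence $m\le2Cc+o_P(1)$.

(c) Under $\beta=0$, $x$ is independent of $(a,a^*)$, so $T_n=n^{-1/2}\sum_iX_ia_i^*+o_P(1)$. Let $\ell=-f'/f$. By (C1), the log-likelihood ratio of $\beta=b/\sqrt n$ to $\beta=0$ is
$$
bn^{-1/2}\sum_iX_i\ell(\varepsilon_i)-\tfrac12b^2E\ell(\varepsilon)^2+o_P(1).
$$
Integration by parts gives $E\{a_i^*\ell(\varepsilon_i)\}=\sqrt{12}\,Ef_v(W_i)=\mathcal I(v)^{1/2}$. Along any subsequence on which $v$ converges, the Lindeberg theorem and Le Cam's third lemma give the claim (van der Vaart, 1998, Chapters 6 and 7). ∎

### S.4 Proofs of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1.* Put $\rho=s_\Sigma\lambda^2$. Let $\theta\in\Theta_s$ have support $S$, and write $\delta=\theta-t^*$ and $r=\|\delta\|_\Sigma$. The gradient $d$ of Lemma S3 lies in $\lambda\,\partial\|t^*\|_1$, and $\delta_{S^c}=-t^*_{S^c}$. Hence
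$$
r\Gamma'(r)=d^\top\delta\le\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1)\le r\rho^{1/2},
$$
which gives $r^2\le\bar v(\rho)$.

Conversely, fix $r$ with $r^2<\bar v(\rho)$, and let $(S,\delta^0)$ attain $s_\Sigma$. Let $\xi$ equal $\operatorname{sgn}(\delta^0)$ on $S$ and zero elsewhere, and take $\theta=R\xi$ with $R\ge r\|\delta^0\|_\infty$. For every $t$, with $r'=\|\theta-t\|_\Sigma$,
$$
Q(t)-\lambda\|\theta\|_1\ge\Gamma(r')-\rho^{1/2}r',
$$
with equality at $t=\theta-r\delta^0$. The right side is strictly decreasing on $[0,r]$, so $v_n(R\xi)\ge r^2$. The unique minimizer of $Q$ depends continuously on $\theta$, and $v_n(0)=0$. Reducing $R$ therefore produces every value in $[0,r^2]$. ∎

*Proof of Theorem 1.* Work first under $\beta=0$, with $t^*$ the minimizer of $Q$. Lemma S3 applies with $d'=d$, so both conclusions of Lemma S2 hold. By (S6) with $t=t^*$, we have $\langle\hat a,W\rangle_n\ge D(W)-o_P(1)$. Lemma S4(a), (b) and (S7) give $\|a-a^*\|_n\xrightarrow{P}0$. Lemma S4(c) completes the proof. ∎

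*Proof of Theorem 2.* (i) By Lemma 1, $\sup_{\Theta_s}v_n\to\bar v(\rho)<\infty$. Theorem 1 holds along every sequence in $\Theta_s$, and hence uniformly. The claim follows because $\mathcal I$ is continuous and decreasing.

(ii) Fix any $v>0$. For large $n$, Lemma 1 provides $\theta\in\Theta_s$ with $v_n(\theta)=v$. The power at this $\theta$ tends to $\Pi\{b^2\mathcal I(v)\}$. Let $v\to\infty$ and use $\mathcal I(v)\le3/(\pi v)$.

(iii) The sharp Nash inequality on the line (Carlen and Loss, 1993) states that every density $k$ with $k'\in L^2$ satisfies
$$
\Big(\int k^2\Big)^3\le\frac{27}{16\pi^2}\int k'^2 .
$$
Equality holds for $k(t)=(1+\cos t)/(2\pi)$ on $[-\pi,\pi]$. Since $\frac{d}{dv}\int f_v^2=-\int f_v'^2$,
$$
\frac{d}{dv}\frac1{\mathcal I(v)}=\frac{\int f_v'^2}{6(\int f_v^2)^3}\ge\frac{8\pi^2}{81}.
$$
Integrating from $0$ to $\bar v(\rho)=\rho/\mathcal E(\rho)$ gives the inequality. The extremal density satisfies (C1), and for it $\mathcal E(\rho)/\mathcal E(0)=1-8\pi^2\rho/81+o(\rho)$. ∎

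*The pivotal choice.* Given $a^\circ$, the vector $n^{-1/2}Z^\top a^\circ$ is $N\{0,(1-n^{-2})\Sigma\}$. Its largest absolute entry is $\{1+o_P(1)\}(2\log p)^{1/2}$. The upper bound is a union bound, and the lower bound is the counting argument of Lemma S1(c) with $n$ replaced by $1$. Hence $\lambda\sim c_0(2\log p/n)^{1/2}$.

By Markov's inequality, the quantile conditional on $Z$ differs from the unconditional one by a factor $1+o_P(1)$. With this factor, the proof of Lemma S2 still gives $N_1=O_P(1)$. The difference $L(t^*+u)-L(t^*)$ then changes by $o_P(1)$, and the remaining arguments are unchanged.

*Correlated $X$ and $z$.* Let $X=z^\top\gamma+\tilde X$, with $\|\gamma\|_2=O(1)$ and $\tilde X\sim N(0,1)$ independent of $(z,\varepsilon)$. Suppose that $n^{1/2}\lambda\|\hat\gamma-\gamma\|_1$ and $\|Z(\hat\gamma-\gamma)\|_n$ are $o_P(1)$, and use $\hat a$ in place of $a$ in (3). Since $\|Z^\top\hat a\|_\infty\le n\lambda$, we have $T_n=n^{-1/2}\sum_i\tilde X_ia_i^*+o_P(1)$ under $H_0$. The covariance with the likelihood score is again $\mathcal I(v)^{1/2}$, so the conclusion of Theorem 1 holds.

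### S.5 Proofs of Lemma 2 and Theorems 3 and 4

*Proof of Lemma 2.* Under $H_0$ and given $a$, the variable $n^{-1/2}x^\top a$ is $N(0,\|a\|_n^2)$, and $\|a\|_n^2\le3$. Its fourth moment is bounded, so calibration implies $E\|a\|_n^2\to1$.

Replacing $(\theta,\boldsymbol\varepsilon)$ by $(-\theta,-\boldsymbol\varepsilon)$ leaves $\hat\lambda$ unchanged and negates the residuals. The resulting scores $a^-$ also satisfy $E\|a^-\|_n^2\to1$.

Let $m_1,m_2,\dots$ be the fractions of residuals at the distinct values, in increasing order, and let $M_k=m_1+\dots+m_k$ with $M_0=0$. On the $k$th group, $a_i^2=12(M_k-1/2)^2$ and $(a_i^-)^2=12(M_{k-1}-1/2)^2$. The average of the two squared norms is thus the trapezoidal approximation to $\int_0^112(t-1/2)^2dt=1$. Its error is explicit:
$$
\tfrac12\big(\|a\|_n^2+\|a^-\|_n^2\big)=1+2\sum_km_k^3 .
$$
It follows that $m\xrightarrow{P}0$. Then $\|a\|_n^2\xrightarrow{P}1$, as it is a Riemann sum with mesh $m$, and (S7) gives $\|\hat a\|_n\xrightarrow{P}1$. By Lemma S1(c),
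$$
\hat\lambda\ge\|Z^\top\hat a\|_\infty/n\ge\{1-o_P(1)\}\lambda_0 .\qquad∎
$$

*Proof of Theorem 3.* Fix $r>0$ with $r^2<\bar v(\rho_0)$, so that $\Gamma'(r)^2<\min(\rho_0,1)$. Replacing $s$ by $\min(s,\lceil\lambda_0^{-2}\rceil)$, we may assume that $s=o(n)$ and $\liminf s\lambda_0^2>\Gamma'(r)^2$. We construct a signal of norm $r$ whose effect on the ranks no calibrated rule removes.

*Step 1: the signal.* Draw $\xi\in\{0,\pm1\}^p$ with a uniformly random support of size $s$ and independent fair signs. Fix $j$ and write
$$
V_k=\Sigma_{jk}\xi_k,\qquad B_1=\sum_kV_k^2,\qquad B_2=\sum_{k\ne l}V_kV_l,\qquad B_3=\sum_{k\ne l}V_k^2V_l^2 .
$$
Since $\sum_k\Sigma_{jk}^2\le K$, we have $EB_3\le(Ks/p)^2$. Also $EB_2^2=2EB_3$. As $|V_k|\le1$, we have $B_3\ge\max(0,B_1^2-B_1)\ge(B_1-1)_+^2$.

Now $(\Sigma\xi)_j^2=B_1+B_2$, so $(|(\Sigma\xi)_j|-1)_+\le(B_1-1)_++|B_2|$. Summing over $j$,
$$
E\sum_j\big(|(\Sigma\xi)_j|-1\big)_+^2\le6K^2s^2/p .
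$$
The same computation as for $B_2$ gives $E(\|\xi\|_\Sigma^2-s)^2\le2Ks^2/p$. Both bounds are $o(s)$, so we can fix a deterministic $\xi$ for which both random quantities are $o(s)$.

Take $\theta=r\xi/\|\xi\|_\Sigma$ and $t^*=0$. The gradient in Lemma S3 is $d=\Gamma'(r)\Sigma\xi/\|\xi\|_\Sigma$. For any deterministic $\lambda\sim\lambda_0$, we have $\Gamma'(r)/\|\xi\|_\Sigma\le\lambda$ for large $n$. Clipping the entries of $d$ at $\pm\lambda$ thus changes it by $o(1)$ in Euclidean norm. Hence (G) holds for every such $\lambda$.

*Step 2: the scores.* Work under $(0,\theta)$. By Lemma 2, $m\xrightarrow{P}0$, and there is a deterministic $\lambda\sim\lambda_0$ with $P(\hat\lambda\ge\lambda)\to1$. The minimum of (2) is nondecreasing in the tuning parameter. Apply (S6) at $\hat\lambda$ and Lemma S2 at $\lambda$. With probability tending to one,
$$
\langle\hat a,y\rangle_n\ge\min_t\{D(y-Zt)+\lambda\|t\|_1\}\ge D(y)-o_P(1).
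$$
Lemma S4(a) with $W=y$ and (S7) give $\|a-a^*\|_n\xrightarrow{P}0$. By Lemma S4(c), the power at $(b/\sqrt n,\theta)$ tends to $\Pi\{b^2\mathcal I(r^2)\}$. Finally, let $r^2\uparrow\bar v(\rho_0)$. ∎

*Proof of Theorem 4.* Put $\kappa=(3/\pi)^{1/2}$. Replacing $s$ by $\min(s,\lceil\lambda^{-2}\rceil)$, we may assume that $s=o(n)$ and $\lambda s^{1/2}\ge\kappa+c$ for a constant $c>0$. Let $S=\{1,\dots,s\}$, $\theta^0=s^{-1/2}1_S$ and $\theta_n=A_n\theta^0$. Choose $A_n$ so large that $\|\boldsymbol\varepsilon\|_n/A_n\xrightarrow{P}0$ and $ns\beta_n^2/A_n^2\to0$.

Let $\beta$ be either $0$ or $\beta_n$. The fit is scale equivariant, so divide the response by $A_n$. It becomes $y^0+Z\theta^0$, where $y^0=(\boldsymbol\varepsilon+\beta x)/A_n$ is independent of $Z$ and $\|y^0\|_n\xrightarrow{P}0$. Thus (S3) holds with $\Gamma(r)=\kappa r$.

Take $t^*=0$. Hypothesis (T) holds with $a^1=0$. Since $\lambda\|u_S\|_1\ge(\kappa+c)|u^\top\theta^0|$,
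$$
Q(u)-Q(0)\ge\kappa\big(\|\theta^0-u\|_2-1+u^\top\theta^0\big)+c|u^\top\theta^0|+\lambda\|u_{S^c}\|_1 .
$$
The first two terms are nonnegative, vanish together only at $u=0$, and depend only on $\|u\|_2$ and $u^\top\theta^0$. By compactness, (G) holds.

Lemma S2, (S6) and $\|y^0\|_n\xrightarrow{P}0$ now show that Lemma S4(a) applies with $W=Z\theta^0$. Hence $\|\hat a-a^*\|_n\xrightarrow{P}0$, where $a_i^*=\sqrt{12}\{\Phi(z_i^\top\theta^0)-1/2\}$.

Gaussian integration by parts gives $E(z_ia_i^*)=\kappa\theta^0$, so $E\|Z_S^\top a^*/n-\kappa\theta^0_S\|_2^2\le3s/n$. The operator norm of $Z_S$ is $O_P(n^{1/2})$. Therefore
$$
\|Z_S^\top\hat a/n-\kappa\theta^0_S\|_2^2\xrightarrow{P}0 .
$$
Each $j\in S$ with $\hat\theta_j\ne0$ has $|(Z^\top\hat a)_j|/n=\lambda$, and so contributes at least $c^2/s$ to this squared norm. The fraction of such $j$ therefore tends to zero. The coordinates in $S$ are exchangeable, so $P(\hat\theta_1\ne0)\to0$ under both values of $\beta$.

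On the event $\hat\theta_1=0$, the fit is also the least-norm minimizer of (2) with the first column of $Z$ deleted. With probability tending to one, $(x,y,\hat\theta,\hat\varepsilon)$ thus equals a fixed function of $(x,y,Z_{-1})$.

Given $(x,Z_{-1},\boldsymbol\varepsilon)$, the unscaled response is Gaussian with covariance $(A_n^2/s)I_n$, and the two values of $\beta$ shift its mean by $\beta_nx$. The Kullback–Leibler divergence between the two laws of $(x,y,Z_{-1})$ is at most $ns\beta_n^2/(2A_n^2)\to0$. Pinsker's inequality proves the first claim.

For the second claim it suffices that the rejection probability at $(0,\theta_n)$ tends to $\alpha$. For calibrated $\lambda$ this holds by definition. Under (C3), Lemmas S2 and S4(b) give $m\xrightarrow{P}0$. Then $\|a\|_n\xrightarrow{P}1$ and $T_n\xrightarrow{d}N(0,1)$. ∎

### S.6 Proofs for Section 4

*Proof of Propositions 1 and 2.* Lemmas S1–S3 are stated for general losses. The proof of Lemma 1 uses only the properties of $\Gamma$ listed in Lemma S3. In both cases below, $\Gamma'(r)=r\mathcal I(r^2)^{1/2}$ has those properties, $\mathcal I$ is continuous and nonincreasing, and the threshold is $\Gamma'(\infty)^2$.

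For the Pearson test, $\mathcal A=\{\|a\|_n\le1\}$, $\Gamma(r)=(\sigma^2+r^2)^{1/2}-\sigma$ and $\mathcal I(v)=(\sigma^2+v)^{-1}$. Hypothesis (T) holds with $a^1=0$. Lemma S2 gives $\|\hat\varepsilon-W\|_n\xrightarrow{P}0$, and hence $\|a-a^*\|_n\xrightarrow{P}0$ with $a^*=(\sigma^2+v)^{-1/2}W$. Solving (5) gives $\mathcal E_P$.

For the median test, $\mathcal A=\{\|a\|_\infty\le1,\ \sum_ia_i=0\}$. The sample medians tend to zero, so (S3) holds with $\Gamma(r)=E(|\varepsilon+rG|-|\varepsilon|)$. Here
$$
\Gamma'(r)=2E\varphi(\varepsilon/r)=2rf_{r^2}(0),
$$
and $f_v(0)=Ef(v^{1/2}G)$ is nonincreasing by unimodality. For (T), give the scores $-1$ and $1$ to the $\lfloor n/8\rfloor$ smallest and largest entries of $W$, and zero to the rest. Lemma S2 gives $\|\hat\varepsilon-W\|_n\xrightarrow{P}0$. Thus $\hat\eta\xrightarrow{P}0$, and $\|a-a^*\|_n\xrightarrow{P}0$ with $a_i^*=\operatorname{sgn}(W_i)$.

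In both cases $E(a_i^{*2})=1$ and $E\{a_i^*\ell(\varepsilon_i)\}=\mathcal I(v)^{1/2}$. The proofs of Lemma S4(c) and Theorem 2(i), (ii) then apply without change. ∎

*Proof of Theorem 5.* For a probability measure $\nu$, let $J(\nu)=\iint e^{-(u-u')^2/4}\,d\nu(u)\,d\nu(u')$. This functional is weakly continuous and translation invariant, and its infimum is zero. It is strictly convex, being a Gaussian-weighted integral of the squared modulus of the characteristic function.

(i) By (4), (5) and (7), the law of $U=\varepsilon/\bar v(\rho)^{1/2}$ has $J=q$, and $\mathrm{ARE}_\rho=\rho\operatorname{var}(U)/(1-\rho)$.

Consider minimizing $\int u^2d\nu$ subject to $J(\nu)\le q$. A minimizer $\nu^*$ exists by tightness and lower semicontinuity. It is centered, and it is nondegenerate because $q<1$. It satisfies $J(\nu^*)=q$, since otherwise it could be scaled down. It is unique, since the average of two distinct minimizers would be a minimizer with $J<q$.

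Convolving $\nu^*$ with $N(0,c)$ lowers $J$. Scaling down until $J=q$ gives an error distribution that satisfies (C1), has $\bar v(\rho)=1$, and has variance at most $\int u^2d\nu^*+c$. Letting $c\to0$ proves the formula for $H$.

The program is convex and strictly feasible, so $\nu^*$ minimizes $\int u^2d\nu+\mu J(\nu)$ for some $\mu\ge0$. Perturbing towards point masses shows that $\nu^*$ is supported on the minimizers of
$$
u\mapsto u^2+2\mu\int e^{-(u-u')^2/4}\,d\nu^*(u').
$$
This function is real analytic and tends to infinity as $|u|\to\infty$, so it has finitely many minimizers. This way of proving discreteness goes back to Smith (1971).

(ii) Hodges and Lehmann (1956) proved that $12(\int k^2)^2$ times the variance is at least $108/125$ for every density $k$. Apply this to $f_{\bar v}$ in the identity
$$
(1-\rho)\,\mathrm{ARE}_\rho=(\sigma^2+\bar v)\,\mathcal I(\bar v)-\rho .
$$
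This gives the lower bound.

For the upper bound take $f(u)=\frac34(1-u^2)_+$, whose rescaling is allowed in the minimum in (i). It has $\sigma^2=1/5$, $\int f^2=3/5$ and $\int f'^2=3/2$. Hence $\int f_v^2=3/5-3v/2+o(v)$ and $(\sigma^2+v)\mathcal I(v)=108/125+o(v)$. Since $\bar v(\rho)=O(\rho)$, the expansion follows.

(iii) Put $A=-\log(2q-1)$. The assumption $\rho\ge0.41$ gives $0<A\le1.19$. The uniform distribution $\nu_2$ on $\{\pm A^{1/2}\}$ has variance $A$ and $J(\nu_2)=q$. Moreover, $\int e^{-(u-u')^2/4}d\nu_2(u')=\phi(u^2)$, where
$$
\phi(t)=e^{-(t+A)/4}\cosh\{(At)^{1/2}/2\},\qquad \phi(A)=q,\qquad \phi'(A)=-e^{-A}/4 .
$$
We claim that $\phi$ lies above its tangent at $A$:
$$
\phi(t)\ge q-\tfrac14e^{-A}(t-A)\qquad\text{for all }t\ge0 .\tag{S8}
$$
Granting this, let $\nu$ be centered with $J(\nu)=q$. Positive definiteness of the kernel gives $\int\phi(u^2)\,d\nu\le\{J(\nu)+J(\nu_2)\}/2=q$. Then (S8) gives $\int u^2d\nu\ge A$, as required.

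At $t=0$, (S8) states that $\chi(A)=e^{-A/4}-\frac12-(\frac12+\frac A4)e^{-A}$ is nonnegative. We have $\chi(0)=0$, and $\chi'(A)=\frac14e^{-A}(1+A-e^{3A/4})$ is first positive and then negative. Also $\chi(1.19)>0.74267-0.5-0.24262>0$. Hence $\chi\ge0$ on $[0,1.19]$.

For general $t$, write $\cosh\{(At)^{1/2}/2\}=\prod_{k\ge1}(1+t/t_k)$ with $t_k=\pi^2(2k-1)^2/A$. Then $\sum_k1/t_k=A/8<1/4$, and
$$
-\phi'(t)=\phi(t)\Big\{\frac14-\sum_k\frac1{t+t_k}\Big\}.
$$
The first factor is strictly log-concave, and the second is positive and concave. So $-\phi'$ is strictly log-concave. Consequently $\phi$ is strictly concave on some interval $[0,t_0]$, possibly trivial, and convex on $[t_0,\infty)$.

If $A\le t_0$, strict concavity would contradict (S8) at $t=0$. Thus $A>t_0$, and convexity gives (S8) on $[t_0,\infty)$. On $[0,t_0]$ the inequality holds at both endpoints, and so holds throughout by concavity. ∎

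## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 713–743.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2024). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Carlen, E. A. and Loss, M. (1993). Sharp constant in Nash's inequality. *International Mathematics Research Notices* 1993, 213–215.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields* 166, 935–969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

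Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64, 85–96.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 203–219.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory* 64, 5592–5628.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.

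Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van de Geer, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research* 19(46), 1–48.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association* 115, 1700–1714.

Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109, 631–645.

Zhang, Y., Yang, S., Wu, Y. and Wang, L. (2024). Robust inference for high-dimensional linear models with heavy-tailed errors via partial Gini covariance. arXiv:2411.12578.
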